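# The Price of Unbiased Sequences in Parallel-Sequential Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL) trains $W$ sequences of $S$ clients side by side, and a round lasts as long as its slowest sequence. Under uniform sampling, the slowest of many long sequences exceeds the mean by about $\sqrt{2\log W}$ standard deviations. Stratifying clients by speed balances the sequences, but it changes the expected model update. We ask how well the sequences can be balanced if each must remain an exactly uniform sample. We determine the least possible overhead within absolute constants for every $S$, $W$ and list of client times, and attain it with a polynomial-time sampler. When no single client dominates the variance, and $W$ is even or large, the least overhead is asymptotically exactly $\sqrt{2/\pi}$ standard deviations. Thus unbiasedness costs no factor growing with $W$. On quadratic losses, our sampler keeps a linear speedup in $W$ and can be faster than stratification by a factor $\Omega(\sqrt W)$.**

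***Index Terms*—Sequential Federated Learning, Client Sampling, Load Balancing, Coupling.**

## I. Introduction

In Federated Learning (FL), clients can train in parallel and average their models, or pass one model along in sequence. The PSFL framework of Zhou *et al.* [1] combines the two modes by running several sequences in parallel. Since clients differ in speed, forming the sequences is both a sampling problem and a scheduling problem.

The two available strategies have opposite weaknesses. Uniform sampling ignores speed, so the server waits for an unlucky sequence. The partition-based strategy of [1] takes one client from each of $S$ speed classes and shuffles them. Each *position* is then uniform, but a *sequence* is not, and we show that this causes an error which averaging cannot remove. This raises a question: **how much waiting is unavoidable if every sequence must be an exactly uniform sample?**

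Table I shows that uniform sampling is not the answer. Take four clients of time 1 and four of time 0, with $W=4$ and $S=2$. A uniform sequence takes time $0,1,2$ with probabilities $\frac3{14},\frac47,\frac3{14}$. These probabilities are preserved if we draw a uniform schedule with sequence times $\{2,2,0,0\}$ with probability $\frac37$, and one with times $\{1,1,1,1\}$ otherwise. Slow sequences are as frequent as before, but they now occur in the same rounds.

TABLE I. Three strategies on eight clients.

| | Partition-based | Uniform | Synchronized |
|---|---|---|---|
| Every sequence is uniform | no | yes | yes |
| Expected round time | $1$ | $62/35$ | $10/7$ |

Two challenges arise in general. First, the sequences must partition one set of clients, so slow clients used by one are unavailable to the others. Second, the prescribed law covers all $\binom{SW}{S}$ client sets and must hold exactly. Matching the law of a sequence's time is not enough.

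Our contributions are as follows:

- We give a formula for the least overhead, valid within absolute constants on every instance, and an efficient sampler that attains it (Theorem 3).
- We find the exact asymptotic constant $\sqrt{2/\pi}$ (Theorem 4). The proof shows that every zero-sum Gaussian correlation structure of the sequence times can be realized by exactly uniform sequences.
- We show that uniform sequences are necessary to preserve the expected update (Proposition 1), whereas uniform *pairs* of sequences would bring the logarithm back (Proposition 2).
- We prove that synchronization keeps the linear speedup on quadratics and that stratification loses it (Theorems 1 and 2).

## II. Related Works

Three lines of work are closest to ours.

**Sequential and hybrid FL:** Li and Lyu [2] gave sharp bounds for sequential FL, and Liu [3] analyzed one reshuffled sequence with large learning rates. Woodworth *et al.* [4] proved a linear speedup for local SGD on quadratics with independent sampling. Our sequences are deliberately dependent. Luo *et al.* [5] shortened parallel training by tuning individual selection probabilities. The sampler of [1] also constrains only individual positions.

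**Randomized scheduling:** Independent allocation gives the logarithmic overheads of balls into bins [6]. Dependent rounding [7] preserves the assignment probabilities of single jobs, but not the law of a machine's whole job set. Baranyai's theorem [8] yields random partitions with exactly uniform blocks, but does not address weights. We know of no earlier result that optimizes the makespan subject to uniform blocks. Our sampler borrows recursive halving from discrepancy theory [9] and selection by rank from ranked set sampling [10].

**Couplings with a fixed sum:** Complete mixability [11] concerns real variables with given marginals and a constant sum. Pinelis [12] found optimal decompositions of a centered law into centered two-point laws. For a Gaussian these are the pairs $\pm Z$, which suggests our constant. These works couple numbers, whereas we must couple disjoint sets.

## III. Framework and Problem Formulation

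### A. The PSFL Framework

There are $N$ clients with losses $F_n$, and $F=\frac1N\sum_nF_n$. Each round uses $W\ge2$ sequences of length $S$, made of $N_0=SW\le N$ distinct clients. These clients form the *cohort* $\mathcal C$. Let $\pi^w_m$ be the $m$-th client of sequence $w$. In round $r$,

$$\mathbf x_{w,0}^{(r)}=\bar{\mathbf x}^{(r)},\qquad \mathbf x_{w,m}^{(r)}=\mathbf x_{w,m-1}^{(r)}-\eta\nabla F_{\pi_m^w}(\mathbf x_{w,m-1}^{(r)}),\qquad \bar{\mathbf x}^{(r+1)}=\frac1W\sum_w\mathbf x_{w,S}^{(r)}.$$

Rounds are sampled independently. *Uniform sampling* fills all $N_0$ positions uniformly without replacement.

**Definition 1 (Sequence Unbiasedness).** *A strategy is sequence-unbiased if $\mathcal C$ is a uniform $N_0$-subset and, given $\mathcal C$, each sequence is a uniform ordered $S$-tuple of distinct members of $\mathcal C$.*

The dependence between sequences is unrestricted. The unbiasedness of [1] is weaker, requiring only $\Pr[\pi_m^w=n]=1/N$.

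### B. Problem Formulation

Client $n$ has a known time $t_n\ge0$. Let $\bar t$ be the mean over all clients. Fix a cohort with mean time $\bar t_{\mathcal C}$, and put $d_n=t_n-\bar t_{\mathcal C}$. If $\mathcal C_w$ is the client set of sequence $w$, the round takes time $S\bar t_{\mathcal C}+\max_wX_w$, where

$$X_w=\sum_{n\in\mathcal C_w}d_n,\qquad \sum_wX_w=0.$$

A *schedule* is a law on ordered partitions $(\mathcal C_1,\dots,\mathcal C_W)$ into sets of size $S$. It is *admissible* if every $\mathcal C_w$ is uniform. Its *overhead* is $\mathbb E\max_wX_w$. Our problem is

$$\textbf{P1:}\qquad \Delta^*=\min_{\text{admissible schedules}}\ \mathbb E\max_wX_w .$$

Shuffling each block turns admissible schedules into a sequence-unbiased strategy. Hence the least expected round time of such a strategy is $S\bar t+\mathbb E_{\mathcal C}\Delta^*$. We write

$$s^2=\operatorname{Var}X_w=\frac{N_0-S}{N_0-1}\cdot\frac1W\sum_{n\in\mathcal C}d_n^2,\qquad \rho=\max_{n\in\mathcal C}|d_n|.$$

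The upper bound in [1, Theorem 2] accounts for random fluctuations of the times but omits this overhead. For uniform sampling in Table I it would give $1$. We do not use that bound.

## IV. Convergence Analysis

We first explain why whole sequences should be uniform.

**Proposition 1.** *Fix $\eta,L>0$. A strategy has the same expected one-round update as uniform sampling, for all convex $L$-smooth losses and starting points, if and only if the sequence with a uniformly random index is a uniform ordered $S$-tuple.*

*Proof.* Sufficiency is linearity of expectation. For necessity, fix distinct clients $n_1,\dots,n_S$. In coordinates $x_0,\dots,x_S$, let $F_{n_m}=\frac L4(x_{m-1}-x_m)^2$, let all other losses vanish, and start at $(1,0,\dots,0)$. After $S$ steps, the last coordinate is $(\eta L/2)^S$ for the sequence $(n_1,\dots,n_S)$ and zero for every other sequence. The expected update therefore determines the probability of each tuple. □

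Preserving the mean does not ensure that averaging dependent sequences reduces the error. We prove that it does for quadratics.

**Assumption 1.** *Each $F_n$ is a convex $L$-smooth quadratic. Some minimizer $\mathbf x^*$ of $F$ satisfies $\|\bar{\mathbf x}^{(0)}-\mathbf x^*\|\le D$ and $\frac1N\sum_n\|\nabla F_n(\mathbf x^*)\|^2\le B$.*

Let $\hat{\mathbf x}$ be the average of $\mathbf x_{w,m}^{(r)}$ over all $w$, $0\le m<S$ and $0\le r<R$. The next three statements are proved in the Appendix.

**Theorem 1.** *Under Assumption 1, every sequence-unbiased strategy with $\eta\le\frac1{4L}$ and $R\ge W^2$ satisfies*

$$\mathbb EF(\hat{\mathbf x})-F(\mathbf x^*)\le\frac{18D^2}{\eta SR}+\frac{160\eta B}{W}.$$

**Theorem 2.** *Let $S\ge2$ divide $N$, and let $\eta\le1/L$. There is an instance satisfying Assumption 1 on which the partition-based strategy has, for all $W$ and $R$,*

$$\mathbb EF(\hat{\mathbf x})-F(\mathbf x^*)\ge\min\Big\{\frac{LD^2}{8S},\frac{\eta^2LB}{64}\Big\}.$$

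**Corollary 1.** *Let $S\ge2$ divide $N$, let $\epsilon<LD^2/(8SW^2)$, and let $B=WL\epsilon$. To guarantee error $\epsilon$ under Assumption 1, a sequence-unbiased strategy needs $O(LD^2/(S\epsilon))$ rounds. The partition-based strategy needs at least $\sqrt W\,LD^2/(128S\epsilon)$ rounds for every $\eta\le1/L$.*

## V. Sampling Design

In this section we construct a sampler, prove its optimality within constants, and then find the exact asymptotic value of **P1**.

### A. Synchronized Halving

The sampler takes real weights $z_n$, with $\beta=\max_n|z_n|$. A *group* $g$ of width $k$ is a set of $kS$ clients reserved for $k$ specified sequences. Put

$$\mu(g)=\frac1k\sum_{n\in g}z_n,\qquad v(g)=\frac1k\sum_{n\in g}z_n^2 .$$

A *split* gives a subset $h$ of $k'S$ clients to the first $k'=\lfloor k/2\rfloor$ of these sequences, and the rest to the others. Its score is zero if $v(g)=0$, and otherwise

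$$\Gamma(h)=\frac{k'}{v(g)}\Big[(\mu(h)-\mu(g))^2+\frac{(v(h)-v(g))^2}{\beta^2}\Big].$$

> **Algorithm 1: Synchronized Halving**
>
> 1. Start with the cohort as one group of width $W$.
> 2. Repeat for $\lceil\log_2W\rceil$ levels:
>    - For each group of width at least 2, draw $W$ independent uniform splits and sort them by decreasing score.
>    - Draw **one** uniform rank $J\in\{1,\dots,W\}$, common to all groups.
>    - Apply the $J$-th split in each of these groups.
> 3. Shuffle each final group to form a sequence.

The algorithm uses $O(N_0W\log W)$ operations. Let $\Lambda_l=\max_g\mu(g)$ and $\sigma_l=\max_g\sqrt{v(g)}$ after $l$ levels, and put $\varepsilon_l=\sqrt{2^l/W}$.

**Lemma 1.** *After $l\le\lceil\log_2W\rceil$ levels, each group is a uniform subset of its size, and*

$$\mathbb E\sigma_l\le\sigma_0+18\beta,\qquad \mathbb E\Lambda_l\le\Lambda_0+25\varepsilon_l(\sigma_0+18\beta).$$

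*Proof.* A uniform rank selects a uniformly random candidate. Given the earlier levels, each selected split is therefore uniform. The first claim follows by induction.

Consider numbers $f_n$ on a group $g$, with mean $\bar f$, and put $q=\frac1k\sum_gf_n^2$ and $T=\sum_h(f_n-\bar f)$. The expectation of a convex function of a sample sum is at most its value under sampling with replacement [13, Theorem 4]. Using $\sum_g(f_n-\bar f)^4\le(kq)^2$ and $k\le3k'$, we get

$$\mathbb ET^2\le k'q,\qquad \mathbb ET^4\le k'kq^2+3k'^2q^2\le6k'^2q^2.$$

Apply this to $f_n=z_n$, where $q=v(g)$, and to $f_n=z_n^2$, where $q\le\beta^2v(g)$. This gives $\mathbb E\Gamma\le2$ and $\mathbb E\Gamma^2\le24$.

Let $\bar\Gamma_g$ be the mean score of the $W$ candidates for $g$. At most $W/2$ groups are split, so

$$\mathbb E\max_g\bar\Gamma_g\le2+\Big(\sum_g\operatorname{Var}\bar\Gamma_g\Big)^{1/2}\le2+\sqrt{12}<6 .$$

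The selected score is at most $W\bar\Gamma_g/J$. The rank $J$ is independent of the candidates, and $\mathbb E\sqrt{W/J}\le2$. Hence the square root $\Theta$ of the largest selected score has mean at most $2\sqrt6<5$, given the earlier levels.

The larger part of a split deviates from its parent no more than the smaller part. Thus both parts $g'$ satisfy

$$\mu(g')\le\mu(g)+\Theta\sqrt{v(g)/k'},\qquad \sqrt{v(g')}\le\sqrt{v(g)}+\frac{\beta\Theta}{2\sqrt{k'}} .$$

After $j$ levels, any group still to be split has $k'\ge\max\{1,\lfloor W/2^{j+1}\rfloor\}$, so $1/\sqrt{k'}\le2\varepsilon_j$. Therefore

$$\mathbb E\sigma_{j+1}\le\mathbb E\sigma_j+5\varepsilon_j\beta,\qquad \mathbb E\Lambda_{j+1}\le\mathbb E\Lambda_j+10\varepsilon_j\mathbb E\sigma_j .$$

Sum these inequalities, using $\sum_{j<l}\varepsilon_j\le2.5\varepsilon_l$ and $\varepsilon_l\le\sqrt2$. □

### B. Bound for the Expected Round Time

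Sort the numbers $|d_n|$ as $a_1\ge a_2\ge\cdots$, and let $d_{\max}=\max_nd_n$. Define

$$\Phi_1=\frac1W\sum_{i\le W}a_i,\qquad \Phi_2=\Big(\frac1W\sum_{i>W}a_i^2\Big)^{1/2},\qquad \Phi=d_{\max}+\Phi_1+\Phi_2.$$

**Theorem 3.** *For every $S\ge1$, $W\ge2$ and list of client times,*

$$\Phi/25\le\Delta^*\le700\,\Phi .$$

*Algorithm 1 with $z_n=\max\{d_n,-a_W\}$ achieves the upper bound.*

*Proof.* **Upper bound.** We have $z_n\ge d_n$ and $|z_n|\le|d_n|$, and $z_n\neq d_n$ only if $|d_n|>a_W$. Hence $\Lambda_0\le\Phi_1$, $\beta\le d_{\max}+\Phi_1$, and $\sigma_0\le\beta+\Phi_2\le\Phi$. By Lemma 1, the schedule is admissible and its overhead is at most $(1+25\sqrt2\cdot19)\Phi\le700\Phi$.

**Lower bound.** Fix an admissible schedule with overhead $\Delta$. The block containing a fixed slowest client is uniform among the $S$-sets containing that client. Its mean centered time gives

$$\Delta\ge d_{\max}\Big(1-\frac{S-1}{N_0-1}\Big)\ge\frac{d_{\max}}2. \tag{1}$$

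Since $\max_wX_w\ge0$, we also have $\Delta\ge\mathbb E(X_1)_+=\frac12\mathbb E|X_1|$.

Draw an auxiliary uniform tuple $(\pi_1,\dots,\pi_S,\pi_1',\dots,\pi_S')$ of distinct cohort members. Let $X,X'$ be the sums of $d_n$ over its two halves, and let $Y=\sum_md_{\pi_m}^2$. Exchanging $\pi_m$ with $\pi'_m$ preserves the law. Khintchine's inequality for random signs, $\mathbb E|\sum\pm c_m|\ge\|c\|/\sqrt2$ [14], thus gives

$$2\mathbb E|X|\ge\mathbb E|X-X'|\ge\frac1{\sqrt2}\,\mathbb E\big\|(d_{\pi_m}-d_{\pi'_m})_m\big\| .$$

Given $\pi$, the last vector has mean $(d_{\pi_m}+X/(N_0-S))_m$, whose squared norm is at least $Y$. By Jensen's inequality,

$$\Delta\ge\frac{\mathbb E\sqrt Y}{4\sqrt2}. \tag{2}$$

A given client lies in $\pi$ with probability $1/W$, and a given pair with probability at most $1/W^2$. By inclusion-exclusion, $\pi$ meets a set of $j\le W$ clients with probability at least $j/(2W)$. Hence

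$$\mathbb E\sqrt Y\ge\mathbb E\max_m|d_{\pi_m}|\ge\int_0^\infty\frac{\#\{i\le W:a_i>u\}}{2W}\,du=\frac{\Phi_1}2 .$$

We claim that also $\mathbb E\sqrt Y\ge\Phi_2/2$. If $\Phi_2\le a_W$, this follows from $a_W\le\Phi_1$. Otherwise, let $Y'$ be the part of $Y$ contributed by ranks $i>W$. Then $\mathbb EY'=\Phi_2^2$ and $\mathbb EY'^2\le\Phi_2^4+a_W^2\Phi_2^2\le2\Phi_2^4$. Hölder's inequality gives

$$\mathbb E\sqrt{Y'}\ge(\mathbb EY')^{3/2}(\mathbb EY'^2)^{-1/2}\ge\Phi_2/\sqrt2.$$

Together with (1) and (2), these bounds give $\Phi\le(2+16\sqrt2)\Delta\le25\Delta$. □

We have not optimized the constants. Note that $\Phi\le d_{\max}+2s$ and $s^2\le t_{\max}S\bar t_{\mathcal C}$, where $t_{\max}$ is the largest time in the cohort. The expected round time of Algorithm 1 is therefore

$$S\bar t_{\mathcal C}+O\Big(t_{\max}+\sqrt{t_{\max}S\bar t_{\mathcal C}}\Big).$$

Every assignment of the cohort takes at least $\max\{S\bar t_{\mathcal C},t_{\max}\}$. **Exactly uniform sequences thus cost only a constant factor over the best unconstrained schedule.** Moreover, if $\max_nt_n=O(S\bar t)$, the factor $\Omega(\sqrt W)$ in Corollary 1 also holds for the total training time at the same $(S,W)$.

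### C. The Exact Asymptotic Overhead

**Theorem 4.** *Consider a sequence of instances with $\rho/s\to0$, in which $W$ is always even or $W\to\infty$. Then*

$$\Delta^*/s\to\sqrt{2/\pi}.$$

No relation between the growth of $S$ and $W$ is required. We prove the lower bound here and the upper bound in the Appendix.

*Proof of the lower bound.* Let $\varphi(x)=|x|+x\log|x|$, with $\varphi(0)=0$. For $M>0$ and $x\le M$,

$$|x|+x\log(|x|/M)\le M .$$

For $x>0$ the logarithm is nonpositive, and for $x<0$ the inequality is $1+\log y\le y$ with $y=M/|x|$. Take $x=X_w/s$ and $M=\max_wX_w/s$, and average over $w$. The terms containing $\log M$ cancel, so

$$\frac1W\sum_w\varphi(X_w/s)\le\max_wX_w/s .$$

This also holds when $M=0$. Hence $\Delta^*/s\ge\mathbb E\varphi(X_1/s)$.

Since $\rho/s\to0$, the finite population central limit theorem [15] gives $X_1/s\Rightarrow Z\sim\mathcal N(0,1)$. The second moments equal 1 and $\varphi(x)=o(x^2)$ at infinity. Thus $\mathbb E\varphi(X_1/s)\to\mathbb E\varphi(Z)=\mathbb E|Z|=\sqrt{2/\pi}$. □

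The gain disappears if uniformity is extended from single sequences to pairs.

**Proposition 2.** *If every pair $(\mathcal C_w,\mathcal C_{w'})$ has the same law as under uniform sampling, then the overhead is at least half that of uniform sampling.*

*Proof.* Fix $u\ge0$ and let $p=\Pr[X_1>u]$. Increasing functions of disjoint coordinates of a uniformly permuted vector are nonpositively correlated [16]. Hence $\Pr[X_w>u,X_{w'}>u]\le p^2$. The second moment method gives

$$\Pr[\max_wX_w>u]\ge\frac{Wp}{1+Wp}\ge\frac12\min\{1,Wp\}.$$

Under uniform sampling this probability is at most $\min\{1,Wp\}$. Integrate over $u$. □

## VI. Numerical Illustration

The following values come from formulas, not from simulations.

*1) Many comparable clients:* Fix $W$ and let $\rho/s\to0$. By (8) in the Appendix, the overhead of uniform sampling, divided by $s$, tends to $\sqrt{W/(W-1)}$ times the expected maximum of $W$ independent standard normals.

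TABLE II. Limiting overhead in units of $s$.

| $W$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Uniform sampling | 0.80 | 1.19 | 1.62 | 2.52 | 3.24 |
| Optimal admissible schedule | 0.80 | 0.80 | 0.80 | 0.80 | 0.80 |

*2) Rare stragglers:* Let $W$ cohort members take time 1 and the others time 0. As $S\to\infty$, uniform sampling throws $W$ balls into $W$ bins, and a round takes expected time $\Theta(\log W/\log\log W)$ [6]. Here $\Phi\le3$, so Algorithm 1 gives expected round time $O(1)$.

## VII. Conclusion

We determined how much waiting is needed to keep every PSFL sequence exactly uniform. The logarithmic overhead of uniform sampling can be removed by making slow sequences occur together, and on quadratics this preserves the benefit of averaging. Our results assume known client times, and the convergence analysis assumes exact local gradients. The schedule in Theorem 4 is shown only to exist. Sampling it efficiently, and finding the constant for fixed odd $W$, remain open.

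## Appendix

### A. Proof of Theorem 1

Translate so that $\mathbf x^*=0$. Write $\nabla F_n(y)=A_ny+b_n$, where $\sum_nb_n=0$, and let $A=\frac1N\sum_nA_n$. Every $A_n$ vanishes on $\ker A$, so after projecting we may assume $A\succ0$. With $\|y\|_A^2=y^\top Ay$, the error is $\frac12\|\hat{\mathbf x}\|_A^2$. Put

$$\lambda=\frac1{\eta SR},\qquad H=\lambda D^2+5\eta B,\qquad K=(A+\lambda\mathbf I)^{-1}.$$

Let $\mathbb E_r$ condition on the history before round $r$. For one sequence in that round, write $y_m$ for its iterates and set

$$g_m=\nabla F_{\pi_m}(y_{m-1}),\qquad u_m=\mathbb E_ry_m,\qquad \delta_m=\mathbb E_rg_m-Au_{m-1}.$$

Neither $u_m$ nor $\delta_m$ depends on $w$. Let $\overline{\mathbb E}$ denote expectation averaged over the rounds, and over $m=1,\dots,S$ when $m$ appears.

**Lemma 2.** *We have*

$$e:=\overline{\mathbb E}\|y_{m-1}\|_{A_{\pi_m}}^2\le H,\qquad \alpha:=\overline{\mathbb E}\|y_{m-1}\|_A^2\le3H,$$
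$$\overline{\mathbb E}\|\delta_m\|_{A^{-1}}^2\le H/W^2,\qquad V:=\overline{\mathbb E}\|y_S-u_S\|^2\le4\eta SH .$$

*Proof.* We use the exchange argument of [17], [18], [3]. For $j<m$, let $z_{j,m}$ be the change in $y_{m-1}$ when $\pi_j$ and $\pi_m$ are exchanged. Gradient steps are nonexpansive, so

$$\mathbb E_r\|z_{j,m}\|^2\le\eta^2\,\mathbb E_r\|\nabla F_{\pi_m}(y_{j-1})-g_j\|^2\le4\eta^2\,\mathbb E_r\|g_j\|^2. \tag{3}$$

For any functions $\psi_n$, separating used from unused clients gives

$$\mathbb E_r\Big[\frac1N\sum_n\psi_n(y_{m-1})-\psi_{\pi_m}(y_{m-1})\Big]=\frac1N\sum_{j<m}\mathbb E_r\big[\psi_{\pi_m}(y_{m-1}+z_{j,m})-\psi_{\pi_m}(y_{m-1})\big]. \tag{4}$$

Put $\gamma=\overline{\mathbb E}\|g_m\|^2\le2Le+2B$, and note that $S/N\le1/W\le1/2$. With $\psi_n(y)=\langle b_n,y\rangle$, (3), (4) and $2\sqrt{B\gamma}\le B+\gamma$ give

$$2\,|\overline{\mathbb E}\langle b_{\pi_m},y_{m-1}\rangle|\le\eta(B+\gamma). \tag{5}$$

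Expand $\|y_{m-1}-\eta g_m\|^2$ and telescope, using $\mathbb E\|\bar{\mathbf x}^{(r+1)}\|^2\le\mathbb E\|y_S\|^2$. By (5),

$$2e\le\lambda D^2+\eta B+2\eta\gamma\le H+e .$$

Thus $e\le H$ and $\eta\gamma\le H/2+2\eta B\le H$.

For $\psi_n(y)=\|y\|_{A_n}^2$ we have $\psi_n(y+z)-\psi_n(y)\le\psi_n(y)+2L\|z\|^2$. Hence (4) gives $\alpha\le\frac32e+4L\eta^2\gamma\le3H$.

For $\psi_n=\nabla F_n$, (4) gives $\delta_m=-\frac1N\sum_{j<m}\mathbb E_r[A_{\pi_m}z_{j,m}]$. By Cauchy–Schwarz, $\|\mathbb E_r[A_{\pi_m}z]\|_{A^{-1}}^2\le L\,\mathbb E_r\|z\|^2$. Thus $\overline{\mathbb E}\|\delta_m\|_{A^{-1}}^2\le4L\eta^2\gamma S^2/N^2\le H/W^2$.

Finally, $\mathbb E_r\|y_m-u_m\|^2\le\mathbb E_r\|y_{m-1}-u_{m-1}-\eta g_m\|^2$. Expand the right side and sum over $m$. Using $-\langle A_ny,y-u\rangle\le\frac14\|u\|_{A_n}^2$, $\mathbb E_rb_{\pi_m}=0$ and (5), we obtain $V\le\eta S(\alpha/2+\eta B+2\eta\gamma)\le4\eta SH$. □

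The next lemma takes the place of independence between sequences.

**Lemma 3.** *The noise $\zeta^{(r)}=\bar{\mathbf x}^{(r+1)}-u_S$ satisfies $\overline{\mathbb E}\|\zeta^{(r)}\|_K^2\le7\eta SH/(\lambda W)$.*

*Proof.* Let $\zeta_w=\mathbf x_{w,S}^{(r)}-u_S$, and let $y_{(n)}$ be the point at which client $n$ computes its gradient. Since $\mathbb E_r\zeta_w=0$,

$$W\,\mathbb E_r\langle K\zeta_w,\zeta^{(r)}\rangle=\mathbb E_r\|\zeta_w\|_K^2-\eta\,\mathbb E_r\sum_{n\in\mathcal C\setminus\mathcal C_w}\langle K\zeta_w,b_n+A_ny_{(n)}\rangle. \tag{6}$$

Given sequence $w$, each other client is in the cohort with probability $\theta=\frac{N_0-S}{N-S}\le\frac{N_0}N$. The sum of the $b_n$ in (6) therefore has conditional mean $-\theta\sum_{\mathcal C_w}b_n$, whose second moment is at most $SB$. The sum of the $A_n$ has conditional mean at most $N_0A$. Moreover, $KAK\preceq K\preceq\mathbf I/\lambda$, and

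$$\Big|\sum_n\langle K\zeta_w,A_ny_{(n)}\rangle\Big|\le\Big(\sum_n\|K\zeta_w\|_{A_n}^2\Big)^{1/2}\Big(\sum_n\|y_{(n)}\|_{A_n}^2\Big)^{1/2}.$$

Average (6) over $w$ and $r$. Cauchy–Schwarz and Lemma 2 give

$$W\,\overline{\mathbb E}\|\zeta^{(r)}\|_K^2\le\frac V\lambda+\frac\eta\lambda\sqrt{VSB}+\eta N_0\sqrt{\frac{Ve}\lambda}\le\frac{\eta SH}\lambda\Big(4+1+\frac{2W}{\sqrt R}\Big).$$

The claim follows from $R\ge W^2$. □

We now prove Theorem 1, following the usual analysis of iterate averaging [19]. Index the steps of all rounds by $\tau=rS+m$, and put $M_\tau=\frac1{SR}\sum_{0\le j<SR-\tau}(\mathbf I-\eta A)^j$. Within a round, $u_m=(\mathbf I-\eta A)u_{m-1}-\eta\delta_m$, and the next round starts at $u_S+\zeta^{(r)}$. Hence

$$\hat{\mathbf x}=M_0\bar{\mathbf x}^{(0)}-\eta\sum_{\tau=1}^{SR-1}M_\tau\delta_\tau+\sum_{r=1}^{R-1}M_{rS}\zeta^{(r-1)}+\frac1R\sum_{r=0}^{R-1}\xi^{(r)}, \tag{7}$$

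where $\xi^{(r)}$ is the average of $\mathbf x_{w,m}^{(r)}-u_m$ over $w$ and $0\le m<S$.

On an eigenvector of $A$ with eigenvalue $a$, the matrix $M_\tau$ acts by a number in $[0,\min\{1,\lambda/a\}]$. So $M_\tau AM_\tau$ is bounded by each of $\lambda\mathbf I$, $\lambda^2A^{-1}$ and $2\lambda^2K$. Both $\zeta^{(r)}$ and $\xi^{(r)}$ are martingale differences. By Lemmas 2 and 3, the four terms of (7) have mean squared $A$-norms at most

$$\lambda D^2,\qquad H/W^2,\qquad 14H/W,\qquad 3H/R .$$

Thus $\frac12\mathbb E\|\hat{\mathbf x}\|_A^2\le2\lambda D^2+32H/W\le18\lambda D^2+160\eta B/W$. □

### B. Proofs of Theorem 2 and Corollary 1

The example uses the second-order bias of reshuffling [20], applied to speed classes. Put

$$c=\min\Big\{\sqrt{\tfrac B{S-1}},\tfrac{2D}{\eta(S-1)}\Big\},\qquad \theta=\tfrac12\eta c(S-1).$$

Give one class the loss $\frac L2x^2+(S-1)cx$, give all others the loss $-cx$, and start at $-\theta$. Then $F=\frac L{2S}x^2$, the heterogeneity is $(S-1)c^2\le B$, and $\theta\le D$.

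Each sequence meets the special class once, at a uniform position $p$. From a starting point $x$,

$$y_m=x+\eta cm-\mathbf 1\{p\le m\}\big[\eta Sc+\eta L(x+\eta c(p-1))\big].$$

If $\mathbb Ex=-\theta$, then

$$\mathbb Ey_m=-\theta\Big(1-\eta L\frac{m(S-m)}{S(S-1)}\Big).$$

This equals $-\theta$ at $m=S$ and is always at most $-\theta/2$. By induction, $\mathbb E\hat x\le-\theta/2$. Jensen's inequality bounds the error below by $L\theta^2/(8S)$, which proves Theorem 2. □

For Corollary 1, the upper bound is Theorem 1 with $\eta=1/(320L)$ and $R=\lceil11520LD^2/(S\epsilon)\rceil\ge W^2$. For the lower bound, Theorem 2 forces $\eta\le8/(L\sqrt W)$. Now give every client the loss $\frac\mu2x^2$ with $\mu=8\epsilon/D^2\le L$, and start at $D$. All iterates are at least $D(1-\eta\mu SR)$, so error $\epsilon$ requires $\eta\mu SR\ge\frac12$. Combining the two inequalities gives the claim. □

### C. Proof of the Upper Bound in Theorem 4

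We use the following form of the permutation central limit theorem [21]. Fix $l\ge2$. Suppose that a list of numbers has sum zero, maximum modulus tending to zero, and sum of squares tending to $l\tau^2>0$. Partition it uniformly into $l$ equal blocks. Then

$$\text{the block sums}\ \Rightarrow\ \tau(Z_w-\bar Z)_{w\le l}, \tag{8}$$

where the $Z_w$ are independent standard normals with average $\bar Z$.

**Lemma 4.** *Fix $k\ge2$ and a centered Gaussian vector $G'\in\mathbb R^k$ with unit variances and zero sum. Along any sequence of instances of width $k$ with $\rho/s\to0$, there are admissible schedules under which $(X_1,\dots,X_k)/s\Rightarrow G'$.*

*Proof.* Scale so that $s=1$. Let $P_0$ be the uniform schedule, with expectation $\mathbb E_0$. By (8) with $\tau^2=k/(k-1)$, the vector $X=(X_w)$ converges under $P_0$ to a Gaussian vector $G$. Call its covariance $\Sigma_0$.

*Step 1: a conditional limit.* Let $I$ be a set of $k-l$ indices with $l\ge2$, and condition on $\mathcal C_I=(\mathcal C_w)_{w\in I}$. Under $P_0$, the remaining clients are uniformly partitioned. Their sum of squares tends to $l\tau^2$ in probability, since its variance is at most $\rho^2\sum_nd_n^2\to0$. Recentering changes it by $(\sum_IX_w)^2/(lS)$, which tends to zero in probability because $S\ge s^2/\rho^2\to\infty$. Applying (8) again, for every bounded continuous $f$,

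$$\mathbb E_0[f(X)\mid\mathcal C_I]-f_I(X_I)\to0\quad\text{in probability}, \tag{9}$$

where $f_I(x)=\mathbb E[f(G)\mid G_I=x]$ is bounded and continuous.

*Step 2: approximate schedules.* Let $\mathcal S$ be the set of covariance matrices with unit diagonal and kernel spanned by the all-ones vector. For $\Sigma\in\mathcal S$, let $p_\Sigma$ be the continuous density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,\Sigma_0)$ on the zero-sum hyperplane. A sequence of schedules $Q$, not necessarily admissible, has *type* $\Sigma$ if

$$\lim_{c\to\infty}\limsup\ \mathbb E_0\Big|\frac{dQ}{dP_0}-\min\{p_\Sigma(X),c\}\Big|=0,$$

where the inner limit runs along the instances. Every type occurs: normalize $\min\{p_\Sigma(X),c\}$ and let $c$ grow slowly enough. Type $\Sigma$ implies $X\Rightarrow\mathcal N(0,\Sigma)$, and it is unaffected by changes of $o(1)$ in total variation.

Suppose that $P,Q$ have types $\Sigma,\Sigma'$ which agree on $I\times I$. We claim that their laws $P_I,Q_I$ of $\mathcal C_I$ differ by $o(1)$ in total variation. The densities of these laws are the conditional expectations of $dP/dP_0$ and $dQ/dP_0$ given $\mathcal C_I$. Apply (9) to $f=\min\{p_\Sigma,c\}-\min\{p_{\Sigma'},c\}$ and let $c\to\infty$. The limiting $L^1$ distance is at most

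$$\mathbb E\big|\mathbb E[p_\Sigma(G)-p_{\Sigma'}(G)\mid G_I]\big|,$$

which is zero because the two Gaussian laws have the same $I$-marginal.

*Step 3: exact repair.* Call $\Sigma$ *realizable* if some sequence of admissible schedules $P$ has type $\Sigma$. Suppose that $\Sigma$ is realizable, and that $\Sigma'\in\mathcal S$ agrees with it on $I\times I$ and $I^c\times I^c$, where $|I|,|I^c|\ge2$. We show that $\Sigma'$ is realizable, adapting the rounding of transport plans in [22].

Take $Q$ of type $\Sigma'$. Write a partition as $(a,b)=(\mathcal C_I,\mathcal C_{I^c})$, and on the support of $Q$ set

$$\tilde Q(a,b)=Q(a,b)\min\Big\{1,\frac{P_I(a)}{Q_I(a)},\frac{P_{I^c}(b)}{Q_{I^c}(b)}\Big\}.$$

The mass removed is at most the sum of the two marginal total variation distances, which is $o(1)$ by Step 2.

The deficits $P_I-\tilde Q_I$ and $P_{I^c}-\tilde Q_{I^c}$ are nonnegative. The set of clients assigned to $I$ is determined by either $a$ or $b$. Both deficits give this set the same distribution, because $P$ and $\tilde Q$ are both measures on partitions. Couple the deficits independently given this set, and add the result to $\tilde Q$.

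The new schedule has exactly the marginals $P_I$ and $P_{I^c}$, so it is admissible. It is $o(1)$ from $Q$, so it has type $\Sigma'$.

*Step 4: reaching every covariance.* For distinct $i,j,p,q$, Step 3 with $I=\{i,j\}$ lets us add any multiple of

$$(\mathbf e_i-\mathbf e_j)(\mathbf e_p-\mathbf e_q)^\top+(\mathbf e_p-\mathbf e_q)(\mathbf e_i-\mathbf e_j)^\top, \tag{10}$$

provided that we remain in $\mathcal S$. These matrices span the space $\mathcal V$ of symmetric matrices with zero diagonal and zero row sums. Indeed, $\mathcal V=\{0\}$ for $k\le3$. For $k\ge4$, let $M\in\mathcal V$ be orthogonal to all of them. Then $M_{ip}-M_{jp}$ is constant over $p\notin\{i,j\}$, and the row sums force this constant to be zero. So each column is constant off the diagonal, and $M=0$.

The set $\mathcal S$ is convex and open in $\Sigma_0+\mathcal V$. For $\Sigma\in\mathcal S$, write $\Sigma-\Sigma_0$ as a finite combination of the matrices (10). Divide each coefficient by a large integer $J$, and apply the resulting moves cyclically $J$ times. This path stays near the segment from $\Sigma_0$ to $\Sigma$, and hence inside $\mathcal S$. Since $P_0$ realizes $\Sigma_0$, every $\Sigma\in\mathcal S$ is realizable.

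Finally, $(1-\theta)\operatorname{Cov}G'+\theta\Sigma_0\in\mathcal S$ for $0<\theta\le1$. Letting $\theta\to0$ slowly along the instances proves the lemma. □

We return to Theorem 4. By passing to subsequences, it suffices to treat two cases.

**Case 1: $W$ is fixed and even.** Apply Lemma 4 with half of the coordinates equal to $Z$ and half equal to $-Z$. Then $\max_wX_w/s\Rightarrow|Z|$. Its second moment is at most $W$, so its mean tends to $\sqrt{2/\pi}$.

**Case 2: $W\to\infty$.** Fix $k\ge3$ and independent standard normals $Z,Z'$. For each $j\in[k,2k]$ we choose a zero-sum Gaussian vector $G^{(j)}\in\mathbb R^j$ with unit variances and

$$\max_wG^{(j)}_w\le M:=|Z|+3|Z'|/\sqrt k .$$

For even $j$, use $\pm Z$. For $j=2h+1$, let $h$ coordinates equal $-Z$. Take the others in pairs $Z\cos\phi\pm Z'\sin\phi$, with one unpaired coordinate $Z$ if $h$ is even. The sum vanishes when $\cos\phi=h/(h+1)$ for odd $h$, and when $\cos\phi=(h-1)/h$ for even $h$. In both cases $\sin^2\phi\le2/h\le6/k$.

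For each instance of width $j\in[k,2k]$, designate an admissible schedule minimizing the Lévy–Prokhorov distance between the laws of $X/s$ and $G^{(j)}$. A minimizer exists by compactness, and any admissible schedule will do if $s=0$. Let $q_\delta(u)$ be the supremum of the $u$-quantile of $\max_wX_w$ under these schedules, over all such instances with $s\le1$ and $\rho\le\delta$.

By Chebyshev's inequality, each of these quantiles is at most $s\sqrt{2k/(1-u)}$. We claim that $\lim_{\delta\downarrow0}q_\delta(u)$ is at most the $u$-quantile of $M$. Take nearly maximizing instances, and pass to a subsequence on which $j$ is constant and $s$ converges. If $s\to0$, the Chebyshev bound proves the claim. Otherwise $\rho/s\to0$, and Lemma 4 proves it. By dominated convergence,

$$\lim_{\delta\downarrow0}\int_0^1q_\delta(u)\,du\le\mathbb EM=\Big(1+\frac3{\sqrt k}\Big)\sqrt{\frac2\pi}. \tag{11}$$

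On the original instance, run Algorithm 1 with $z_n=d_n$ for $l$ levels, where $k\le W/2^l<2k$. Every group then has width in $[k,2k]$. Viewed as an instance of its own, it has standard deviation at most $\sigma_l$ and largest deviation at most $2\rho$. Divide its times by $\kappa=\sigma_l+2\rho/\delta$, and give it the designated schedule of the rescaled instance.

To couple the groups, draw one independent uniform $U\in(0,1)$. Set the largest centered time of each group to its $U$-quantile, and draw the group's partition from its schedule conditionally on that value. Each group keeps its admissible law, so the overall schedule is admissible by Lemma 1. It satisfies

$$\max_wX_w\le\Lambda_l+\kappa\,q_\delta(U).$$

Here $\Lambda_0=0$, $\sigma_0/s\to1$, $\beta=\rho=o(s)$ and $\varepsilon_l\le k^{-1/2}$. Lemma 1 therefore gives

$$\limsup\frac{\Delta^*}s\le\frac{25}{\sqrt k}+\int_0^1q_\delta(u)\,du .$$

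Let $\delta\to0$ using (11), and then let $k\to\infty$. □

## References

[1] J. Zhou, Y. Zhao, Y. Xu, M. Xiao, J. Wu, and S. Zhang, "PSFL: Parallel-sequential federated learning with convergence guarantees," in *IEEE INFOCOM*, 2025.

[2] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *JMLR*, 2025.

[3] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[4] B. Woodworth *et al.*, "Is local SGD better than minibatch SGD?" in *ICML*, 2020.

[5] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *IEEE INFOCOM*, 2022.

[6] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," in *RANDOM*, 1998.

[7] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, 2006.

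[8] Zs. Baranyai, "On the factorization of the complete uniform hypergraph," in *Infinite and Finite Sets*, 1975.

[9] B. Doerr and A. Srivastav, "Multicolour discrepancies," *Combin. Probab. Comput.*, 2003.

[10] G. A. McIntyre, "A method for unbiased selective sampling, using ranked sets," *Aust. J. Agric. Res.*, 1952.

[11] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, 2011.

[12] I. Pinelis, "Optimal two-value zero-mean disintegration of zero-mean random variables," *Electron. J. Probab.*, 2009.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[14] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.

[15] J. Hájek, "Limiting distributions in simple random sampling from a finite population," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

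[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[17] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," in *ICML*, 2019.

[18] U. Sherman, T. Koren, and Y. Mansour, "Optimal rates for random order online optimization," in *NeurIPS*, 2021.

[19] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

[20] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "Why random reshuffling beats stochastic gradient descent," *Math. Program.*, 2021.

[21] J. Hájek, "Some extensions of the Wald–Wolfowitz–Noether theorem," *Ann. Math. Statist.*, 1961.

[22] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," in *NeurIPS*, 2017.
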